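# A Short Proof of the Regret Bound for Ensemble Distributionally Robust Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Distributionally Robust Bayesian Optimisation (EDRBO) maximises a black-box function averaged over a context whose law is known only approximately. Ramazyan and Derkach bound its cumulative regret by $\mathcal O(\gamma_T\sqrt T)$. We give a short, self-contained proof of this theorem. We squeeze the acquisition function between two simpler functions, so its own regularity never has to be studied. One exponential moment then controls the accumulated uncertainty. The proof gives an explicit constant and closes two gaps in the original argument. An example shows that the dependence of this constant on the ensemble size is optimal up to a logarithmic factor.

## 1 Introduction

The outcome of an expensive experiment often depends both on a design, which the experimenter sets, and on a context, which the environment draws at random. The aim is then a design that is good on average. Distributionally robust Bayesian optimisation (DRBO) addresses this problem when the objective is unknown and only an approximation of the context distribution is available.

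Ramazyan and Derkach [2026] introduced EDRBO, which averages $M$ Gaussian process experts and rewards designs on which they disagree. Their main result, Theorem 4.3, states that for some constant $\ell\ge1$, with probability at least $1-\delta$,

$$
R_T\le 2(4+\ell)\,\beta_T\sqrt{T\Big(\gamma_T+2\log\frac6\delta\Big)}. \tag{1}
$$

Here $R_T$ is the cumulative regret, $\beta_T$ the confidence parameter and $\gamma_T$ the largest information gain of an expert. Their proof needs high-probability Lipschitz bounds for the posterior means and for the disagreement bonus. It also needs a lower bound on the posterior variance and a concentration inequality for conditional means. We show that all four can be dropped.

**Contributions.**

- We prove (1) for the same algorithm, with the same $\beta_t$ and the same probability $1-\delta$, and with an explicit $\ell$. The proof consists of three short lemmas and uses only textbook facts. The confidence bound is proved as well.
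- We close two gaps. The original proof intersects two events of probability $1-\delta$, which gives only $1-2\delta$. It also exchanges a sum over iterations with a maximum over experts, which drops a factor depending on $M$.
- We show that such a factor is necessary. Our $\ell$ grows like $\sqrt M$, and any valid $\ell$ must in general grow at least like $\sqrt{M/\log M}$.

Section 2 discusses earlier analyses and Section 3 fixes the setting. Section 4 states the results, Section 5 gives the example and Section 6 concludes. Appendix A proves the three lemmas and the theorem.

**Notation.** Designs lie in a compact set $\mathcal X\subset\mathbb R^{d_x}$ and contexts in $\mathcal C\subseteq\mathbb R^{d_c}$. We write $\xi=(x,c)\in\Xi=\mathcal X\times\mathcal C$. There are $M\ge2$ positive semi-definite kernels $k_m\le1$ on $\Xi$, with reproducing kernel Hilbert spaces $\mathcal H_m$ and feature maps $\phi_m(\xi)=k_m(\cdot,\xi)$. The objective satisfies $\|f\|_{\mathcal H_m}\le B_m$ for every $m$, where $B_m>0$. The kernels are Lipschitz in the context:

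$$
\|\phi_m(x,c)-\phi_m(x,c')\|_{\mathcal H_m}\le L\|c-c'\|. \tag{2}
$$

This is the Lipschitz notion of Micheli et al. [2025, Assumption 1], on which the original proof relies. As usual, all functions are measurable, and maximisers are assumed to exist and to be chosen measurably.

## 2 Related Works

Srinivas et al. [2012] bound the regret of an optimistic algorithm by a sum of posterior standard deviations, and bound that sum by a log-determinant. We keep this outline and their determinant identity.

Kirschner et al. [2020] analyse DRBO with a maximin acquisition rule. They charge the distributional error to the true objective, an idea that we also use. To pass from expected to observed standard deviations, they invoke a concentration lemma of Kirschner and Krause [2018]. Micheli et al. [2025] treat Wasserstein balls with a single kernel. They move the upper confidence bound itself between distributions, which requires a high-probability Lipschitz bound on the posterior mean.

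The closest work is Ramazyan and Derkach [2026], which contains the only earlier proof of (1) known to us. It extends the analysis of Micheli et al. to ensembles. From these two papers we retain two elementary observations, each reproved in a line: posterior standard deviations are Lipschitz, and the bonus is at most a multiple of the largest of them.

The confidence parameter comes from self-normalised bounds [Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017]. The slightly sharper bound behind our Lemma 3.1 is known [Flynn and Reeb, 2025]. Our derivation of it combines a one-step error recursion in the manner of Dani et al. [2008] with sequential mixing [Kirschner et al., 2025]. Lemma 4.2 uses the standard exponential supermartingale (see, e.g., Foster et al. [2021, Appendix A]), applied directly to the factors of the determinant.

## 3 Preliminaries

### 3.1 Bayesian Optimisation

The learner starts without data. At iteration $t$ it picks $x_t$, then sees a context $c_t$ and an output $y_t=f(\xi_t)+\eta_t$, where $\xi_t=(x_t,c_t)$. Let $\mathcal F_t$ be the history up to and including the choice of $x_t$. Given $\mathcal F_t$, the context has a fixed unknown law $P$. The noise is $R$-sub-Gaussian for some $R>0$:

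$$
\mathbb E[e^{s\eta_t}\mid\mathcal F_t,c_t]\le e^{s^2R^2/2}\qquad\text{for all }s\in\mathbb R .
$$

### 3.2 Surrogate Model

At iteration $t$, expert $m$ is fitted to the first $t-1$ observations with regularisation $\lambda>0$. Put $V_{m,t}=\lambda I+\sum_{s<t}\phi_m(\xi_s)\otimes\phi_m(\xi_s)$. The posterior mean and standard deviation are

$$
\mu_{m,t}=V_{m,t}^{-1}\sum_{s<t}y_s\phi_m(\xi_s),\qquad
\sigma_{m,t}(\xi)=\|V_{m,t}^{-1/2}\phi_m(\xi)\|_{\mathcal H_m}. \tag{3}
$$

By the Woodbury identity, these are the usual expressions

$$
\mu_{m,t}(\xi)=\mathbf k^\top(K+\lambda I)^{-1}\mathbf y,\qquad
\sigma_{m,t}^2(\xi)=\lambda^{-1}\big(k_m(\xi,\xi)-\mathbf k^\top(K+\lambda I)^{-1}\mathbf k\big),
$$

where $K$ is the Gram matrix of the data, $\mathbf k=(k_m(\xi,\xi_s))_{s<t}$ and $\mathbf y=(y_s)_{s<t}$.

The ensemble uses the averages $\mu_t=\frac1M\sum_m\mu_{m,t}$ and $\sigma_t=\frac1M\sum_m\sigma_{m,t}$. With $\gamma_{m,t}$ as in Section 3.3, its confidence parameter is

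$$
\beta_t=\max_m\Big(\sqrt\lambda\,B_m+R\sqrt{\gamma_{m,t}+2\log(M/\delta)}\Big).
$$

**Lemma 3.1.** *Let $\delta\in(0,1)$ and $b=\sqrt\lambda\min_mB_m/R$. With probability at least $1-\delta e^{-b}$, for all $m$, $t$ and $\xi$,*

$$
|\mu_{m,t}(\xi)-f(\xi)|\le\beta_t\,\sigma_{m,t}(\xi).
$$

The proof is in Appendix A.1. The factor $e^{-b}$ leaves room for a second failure event.

### 3.3 Maximum Information Gain

Let $\gamma_{m,t}$ be the supremum of $\log\det(I+\lambda^{-1}K)$ over the $k_m$-Gram matrices $K$ of $t$ points, not necessarily distinct. Put $\gamma_t=\max_m\gamma_{m,t}$.

By the Schur complement formula, appending a point multiplies this determinant by one plus the posterior variance at that point. Hence $\gamma_{m,t}$ and $\beta_t$ are non-decreasing in $t$, and on every trajectory

$$
\prod_{s\le t}\big(1+\sigma_{m,s}^2(\xi_s)\big)\le e^{\gamma_{m,t}}. \tag{4}
$$

### 3.4 Distributionally Robust Optimisation

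Before choosing $x_t$, the learner holds a nominal distribution $Q_t$ on $\mathcal C$. The standing assumption is $W(P,Q_t)\le\varepsilon_t$, where $W$ is the 1-Wasserstein distance. Let $g$ be bounded and Lipschitz. Integrating $g(c)-g(c')\le\operatorname{Lip}(g)\|c-c'\|$ against couplings of $P$ and $Q_t$ gives

$$
\mathbb E_P[g]\le\mathbb E_{Q_t}[g]+\operatorname{Lip}(g)\,\varepsilon_t. \tag{5}
$$

## 4 Method

The posterior radius and the acquisition function of EDRBO are

$$
\hat\varepsilon_t=\max_m\sqrt{(\mu_{m,t}-\mu_t)^2+(\sigma_{m,t}-\sigma_t)^2},\qquad
a_t=\mu_t+\beta_t\sigma_t+\frac{\hat\varepsilon_t}{\sqrt2}.
$$

The algorithm plays $x_t\in\arg\max_x\mathbb E_{c\sim Q_t}[a_t(x,c)]$. With $x^*$ a maximiser of $\mathbb E_{c\sim P}[f(x,c)]$, its regret is

$$
r_t=\mathbb E_{c\sim P}[f(x^*,c)-f(x_t,c)],\qquad R_T=\sum_{t=1}^Tr_t.
$$

Ramazyan and Derkach derive (1) under three conventions that appear in their appendix: $\beta_t\ge1$, $\varepsilon_t=\mathcal O(t^{-1/2})$ and $\lambda=1+2/T$. We assume $\beta_T\ge1$ (but see Remark 4.4), and allow any radii and any $\lambda>0$.

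The whole analysis runs through one quantity, the *width* of the ensemble:

$$
w_t(\xi)=\max_m\sigma_{m,t}(\xi),\qquad \bar w_t=\mathbb E_{c\sim P}[w_t(x_t,c)].
$$

We have $\|V_{m,t}^{-1/2}\|\le\lambda^{-1/2}$. So by (2) and (3), whatever the data, $w_t\le\lambda^{-1/2}$ and $w_t$ is $\lambda^{-1/2}L$-Lipschitz in $c$.

The first step is the sandwich $f\le a_t\le f+4\beta_Tw_t$. It removes $a_t$ from the argument *before* we pass from $Q_t$ to $P$, so that (5) is needed only for $f$ and $w_t$.

**Lemma 4.1.** *On the event of Lemma 3.1, for all $t\le T$,*

$$
r_t\le4\beta_T\bar w_t+6\beta_T\lambda^{-1/2}L\,\varepsilon_t .
$$

The second step bounds the expected widths directly by the determinants in (4).

**Lemma 4.2.** *With $\theta=\lambda/(1+\lambda)$,*

$$
\mathbb E\exp\Big(\theta\sum_{t=1}^T\bar w_t^2\Big)\le e^{M\gamma_T}.
$$

Both lemmas are proved in Appendix A.2. The inequalities of Markov and Cauchy–Schwarz turn them into the regret bound.

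**Theorem 4.3.** *Let $\delta\in(0,1)$ and $T\ge1$. With probability at least $1-\delta$,*

$$
R_T\le4\beta_T\sqrt{(1+\lambda^{-1})\,T\Big(\big(M+\tfrac12\big)\gamma_T+\log\frac2\delta\Big)}
+\frac{6\beta_TL}{\sqrt\lambda}\sum_{t=1}^T\varepsilon_t. \tag{6}
$$

*If $\varepsilon_t\le\rho/\sqrt t$ for all $t$, then (6) implies (1) with*

$$
\ell=4\big(\sqrt M+L\rho\big)\max\{1,\lambda^{-1/2}\},
$$

*and hence $R_T=\mathcal O(\gamma_T\sqrt T)$. For $\lambda=1+2/T$, this is $\ell=4(\sqrt M+L\rho)$.*

The proof is in Appendix A.3.

**Remark 4.4.** If $\beta_T<1$, the same proofs work with $1$ in place of $\beta_T$ in the bounds. Since $\beta_T\ge R$, (1) then holds with $\ell/R$ in place of $\ell$.

**Remark 4.5.** We defined $\hat\varepsilon_t$ as in the appendix of Ramazyan and Derkach. Their main text takes the maximum over $m$ after integrating over $Q_t$. That bonus lies between $0$ and $\mathbb E_{Q_t}[\hat\varepsilon_t]$. We use the sandwich only after integrating it over $Q_t$, so the theorem covers both versions.

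## 5 Dependence on the Ensemble Size

This section is not needed for Theorem 4.3. It shows that the growth of $\ell$ with $M$ is a property of the algorithm. The statement (1) leaves $\ell$ unspecified, but the original proof would allow $\ell=1$ whenever $\varepsilon_t=0$.

**Proposition 5.1.** *Fix $\delta\in(0,1)$. For each $M>64$ there is an instance with stationary unit-variance kernels, $T=M$, $\lambda=1+2/T$, $Q_t=P$ and $1\le\beta_t\le2$ for $t\le T$, on which*

$$
\gamma_T\le3\log(1+M)\qquad\text{and}\qquad R_T\ge(M-64)/4\quad\text{surely.}
$$

*On these instances, (1) forces $\ell=\Omega(\sqrt{M/\log M})$.*

*Proof.* Take a single context, which we omit from the notation. Let $\mathcal X=\{e_0,\dots,e_M\}$ be the standard basis of $\mathbb R^{M+1}$, and let

$$
k_m(x,x')=\cos\big(\tfrac\pi2\langle e_0,x-x'\rangle\big)\cos\big(\tfrac\pi2\langle e_m,x-x'\rangle\big).
$$

On $\mathcal X$, the map $\phi_m$ takes three orthonormal values: one at $e_0$, one at $e_m$, and one at all other designs. Gram matrices therefore have rank at most three, which gives the bound on $\gamma_T$.

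Let $f=\frac14k_m(\cdot,e_0)$. For every $m$, this function is $\frac14$ at $e_0$ and $0$ elsewhere on $\mathcal X$. Take $B_m=1$, zero noise, and $R>0$ so small that $\beta_T\le2$.

After $n$ visits to $e_0$, every expert has mean $n/(4(n+\lambda))$ and standard deviation $(n+\lambda)^{-1/2}$ there. Thus $\hat\varepsilon_t(e_0)=0$, and $a_t(e_0)<\frac12$ once $n\ge64$.

At each $t\le M$, some $e_j$ with $j\ge1$ is still unvisited. All means vanish there and $\sigma_{j,t}(e_j)=\lambda^{-1/2}$, so

$$
a_t(e_j)\ge\sigma_t(e_j)+\frac{\lambda^{-1/2}-\sigma_t(e_j)}{\sqrt2}\ge\frac1{\sqrt{2\lambda}}\ge\frac12 .
$$

Hence $e_0$ is played at most 64 times, and every other iteration costs $\frac14$. ∎

## 6 Conclusions

The regret bound for EDRBO follows from a confidence bound, a sandwich and one exponential moment. The only property of the bonus that matters is that it lies between zero and a multiple of the width. The argument therefore covers any bonus with this property, continuous or not. As in the original theorem, the decay $\varepsilon_t=\mathcal O(t^{-1/2})$ is an assumption on the nominal distributions. When it fails, (6) still applies.

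## Appendix A. Proofs

### A.1 Confidence guarantees

We use Ville's inequality [Ville, 1939]: a non-negative supermartingale started at $1$ ever exceeds a level $A>0$ with probability at most $1/A$.

*Proof of Lemma 3.1.* Fix $m$, and write $\phi=\phi_m$, $V_t=V_{m,t}$ and $v_t=\sigma_{m,t}^2(\xi_t)$. Define

$$
S_t=V_t(\mu_{m,t}-f)=\sum_{s<t}\eta_s\phi(\xi_s)-\lambda f,\qquad
D_t=\langle S_t,V_t^{-1}S_t\rangle,\qquad
Z_t=\frac{e^{(D_t-D_1)/(2R^2)}}{\prod_{s<t}\sqrt{1+v_s}} .
$$

By Cauchy–Schwarz, $|\mu_{m,t}-f|\le\sqrt{D_t}\,\sigma_{m,t}$ pointwise. It therefore suffices to bound $D_t$ by $\beta_t^2$.

Put $u_t=\langle\phi(\xi_t),V_t^{-1}S_t\rangle$. The Sherman–Morrison formula gives

$$
D_{t+1}-D_t=2\eta_tu_t+\eta_t^2v_t-\frac{(u_t+\eta_tv_t)^2}{1+v_t}
=\eta_t^2-\frac{(\eta_t-u_t)^2}{1+v_t}.
$$

A one-dimensional Gaussian integral then shows that

$$
\frac{Z_{t+1}}{Z_t}
=\mathbb E_{G}\exp\Big(\frac{\eta_t^2-(\eta_t-G)^2}{2R^2}\Big)
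=\mathbb E_{G}\exp\Big(\frac{G\eta_t}{R^2}-\frac{G^2}{2R^2}\Big),
\qquad G\sim\mathcal N(u_t,R^2v_t).
$$

Given $\mathcal F_t$ and $c_t$, the law of $G$ is fixed. For each value of $G$, sub-Gaussianity bounds the conditional mean of the last exponential by $1$. By Tonelli's theorem, $Z_t$ is a supermartingale with $Z_1=1$.

Let $q_t=\gamma_{m,t}+2\log(M/\delta)$, so that $q_t\ge2\log2>1$. Outside an event of probability at most $\delta e^{-b}/M$, for all $t$,

$$
D_t\overset{(i)}{\le}\lambda B_m^2+R^2q_t+2R^2b
\overset{(ii)}{\le}\big(\sqrt\lambda B_m+R\sqrt{q_t}\big)^2\le\beta_t^2 .
$$

Here (i) uses Ville's inequality at level $Me^b/\delta$, the bound (4), and $D_1=\lambda\|f\|_{\mathcal H_m}^2$. Step (ii) uses $Rb\le\sqrt\lambda B_m$ and $q_t\ge1$. A union bound over $m$ finishes the proof. ∎

### A.2 Width bounds

*Proof of Lemma 4.1.* Each $\mu_{m,t}$, and hence $\mu_t$, is within $\beta_Tw_t$ of $f$. Each $\sigma_{m,t}$, and hence $\sigma_t$, lies in $[0,w_t]$. Therefore $\hat\varepsilon_t^2\le(4\beta_T^2+1)w_t^2\le8\beta_T^2w_t^2$. Averaging Lemma 3.1 over $m$ gives $0\le\mu_t+\beta_t\sigma_t-f\le2\beta_Tw_t$. Adding the bonus, we obtain

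$$
f\le a_t\le f+4\beta_Tw_t. \tag{7}
$$

Let $g(c)=f(x^*,c)-f(x_t,c)-4\beta_Tw_t(x_t,c)$. By (2), $f$ is Lipschitz in $c$ with constant $B_1L\le\beta_T\lambda^{-1/2}L$. Thus $g$ is Lipschitz with constant $\Lambda=6\beta_T\lambda^{-1/2}L$, and

$$
r_t-4\beta_T\bar w_t=\mathbb E_P[g]
\overset{(i)}{\le}\mathbb E_{Q_t}[g]+\Lambda\varepsilon_t
\overset{(ii)}{\le}\mathbb E_{c\sim Q_t}[a_t(x^*,c)-a_t(x_t,c)]+\Lambda\varepsilon_t
\overset{(iii)}{\le}\Lambda\varepsilon_t,
$$

where (i) is (5), (ii) is (7), and (iii) is the choice of $x_t$. ∎

*Proof of Lemma 4.2.* For $w^2\le1/\lambda$ we have $\frac1{1+w^2}=1-\frac{w^2}{1+w^2}\le1-\theta w^2$. By Jensen's inequality,

$$
\mathbb E\Big[\frac1{1+w_t^2(\xi_t)}\,\Big|\,\mathcal F_t\Big]\le1-\theta\bar w_t^2\le e^{-\theta\bar w_t^2}.
$$

Since $\bar w_t$ is $\mathcal F_t$-measurable, the tower property gives

$$
\mathbb E\left[\frac{\exp\big(\theta\sum_{t\le T}\bar w_t^2\big)}{\prod_{t\le T}\big(1+w_t^2(\xi_t)\big)}\right]\le1 .
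$$

By (4), the denominator is at most $\prod_m\prod_{t\le T}(1+\sigma_{m,t}^2(\xi_t))\le e^{M\gamma_T}$. ∎

### A.3 Regret bounds

*Proof of Theorem 4.3.* Put $z=e^{-\gamma_T/2}\in(0,1]$. By Lemma 4.2 and Markov's inequality, outside an event of probability at most $\delta z/2$,

$$
\theta\sum_{t\le T}\bar w_t^2\le\big(M+\tfrac12\big)\gamma_T+\log\frac2\delta .
$$

Sum Lemma 4.1 over $t$ and use $\sum_t\bar w_t\le(T\sum_t\bar w_t^2)^{1/2}$. This gives (6) with failure probability at most $\delta(e^{-b}+z/2)$. If $b\ge z$, that probability is at most $\delta$, because $e^{-z}\le1-z/2$ on $[0,1]$.

If $b<z$, the objective is so small that (6) holds surely. Indeed, repeating one point $T$ times in the definition of $\gamma_T$ gives $Tk_m(\xi,\xi)/\lambda\le e^{\gamma_T}=z^{-2}$. Hence

$$
|f(\xi)|\le\min_mB_m\sqrt{k_m(\xi,\xi)}\le\frac{bR}{z\sqrt T}\le\frac{\beta_T}{\sqrt T}.
$$

So $R_T\le2\beta_T\sqrt T$, which is below the first term of (6).

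It remains to deduce (1). Write $\kappa=\max\{1,\lambda^{-1/2}\}$ and $\Gamma=\gamma_T+2\log(6/\delta)\ge9/4$. Since $1+\lambda^{-1}\le2\kappa^2$, $2M+1\le4M$ and $\sum_t\varepsilon_t\le2\rho\sqrt T$, the right-hand side of (6) is at most

$$
8\kappa\sqrt M\,\beta_T\sqrt{T\Gamma}+12\kappa L\rho\,\beta_T\sqrt T\le2\ell\,\beta_T\sqrt{T\Gamma}.
$$

This implies (1). As $\beta_T=\mathcal O(\sqrt{\gamma_T})$, the regret is $\mathcal O(\gamma_T\sqrt T)$. ∎
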